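# A sharp threshold for the spread of direct effects under the spike-and-slab LASSO prior

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gaussian chain graph model, a covariate that acts directly on one of $q$ outcomes also has marginal effects on the others. We ask how many outcomes it reaches under the chain graph spike-and-slab LASSO prior of Shen, Solís-Lemus and Deshpande. Let $\eta$ be the slab probability for the residual precision matrix, and let $\xi_0\ge\xi_1$ be the spike and slab penalties. For arbitrary sequences of these hyperparameters, we prove that the fraction of outcomes appreciably affected vanishes as $q\to\infty$ if and only if
$$q(\xi_1/\xi_0)^2\to0\qquad\text{and}\qquad\limsup q\eta\le\frac{27}{18-2\sqrt3\,\pi}=3.7936\ldots$$
Up to and including the threshold, a given outcome is appreciably correlated with a bounded number of others, and truncation to the positive definite cone retains $47.28\%$ of the nominal edges. Beyond it, with probability bounded away from zero, one direct effect moves a positive fraction of all outcomes. The threshold lies strictly above the percolation threshold of the prior graph.

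## 1 Introduction

### 1.1 Motivation: One target, many responses

An antibiotic aimed at one microbial taxon may disturb a few of its competitors, or it may reshape the whole community. Shen et al. (2022) use examples of this kind to argue that sparsity should be imposed on direct effects, since a few of those can account for many marginal associations. Their chain graph spike-and-slab LASSO (cgSSL) accordingly places element-wise priors on the direct effects and on the residual precision matrix.

These priors also determine how far an intervention is expected to spread. That belief is hard to read from the hyperparameters, because it depends on the inverse of a large random matrix conditioned to be positive definite. Our goal is to find out when the prior expects a local disturbance and when it allows a community-wide one.

### 1.2 From direct effects to marginal effects

With $p$ covariates and $q$ outcomes, the model is
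$$\boldsymbol y\mid\Psi,\Omega,\boldsymbol x\sim\mathcal N(\Omega^{-1}\Psi^\top\boldsymbol x,\ \Omega^{-1}).$$
The matrix $\Psi$ holds the direct effects. Writing $\Sigma=(\sigma_{kl})=\Omega^{-1}$, the marginal effects are $B=(\beta_{jk})=\Psi\Sigma$. The cgSSL takes $\Omega$ independent of $\Psi$, with density
$$\pi(\Omega\mid\eta)\propto\prod_{k<l}\left[\frac{\eta\xi_1}2e^{-\xi_1|\omega_{kl}|}+\frac{(1-\eta)\xi_0}2e^{-\xi_0|\omega_{kl}|}\right]\prod_ke^{-\xi_1\omega_{kk}}\ \mathbf 1(\Omega\succ0).\tag1$$

Suppose that covariate $j$ acts directly on outcome 1 alone. Its marginal effect on outcome $k$, relative to its marginal effect on the target, is
$$b_k=\beta_{jk}/\beta_{j1}=\sigma_{1k}/\sigma_{11}.$$
Let $\eta,\xi_0,\xi_1$ depend on $q$. We call the resulting sequence of priors **local** if $b_2\to0$ in probability. By exchangeability, this means that for every $\alpha>0$ the fraction of outcomes with $|b_k|>\alpha$ tends to zero in probability. Which priors are local?

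### 1.3 Our contributions

We give a necessary and sufficient condition for locality that includes the critical case. In the local regime, we also show that dependence decays with graph distance, and we compute the limiting effect of the truncation on the prior graph. To our knowledge, no such threshold was previously known for an element-wise prior on a precision matrix.

Section 2 reviews related work. Section 3 records exact properties of the prior and explains the constant. Section 4 outlines the argument and states the results, and Section 5 discusses their scope. Complete proofs are in the Supplementary Materials.

## 2 Background

### 2.1 Element-wise priors & positive definiteness

When $\xi_0=\xi_1$, Equation (1) is a graphical LASSO prior of the type introduced by Wang (2012). Banerjee and Ghosal (2015) used a point-mass spike, and Wang (2015) used Gaussian spikes and slabs. Wang (2015) found by simulation that truncation lowers the edge probability when $\eta$ is of order $1/q$, and noted that the reduced probability had no available formula. The one-column decomposition that we use throughout is the one behind Wang's block Gibbs samplers.

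The closest theoretical work is by Carter and Rossell (2026). They bound the effect of truncation on the entries and support of $\Omega$, and give conditions under which the untruncated matrix is positive definite with high probability. For exponential diagonals, those conditions require the off-diagonal scale to vanish relative to the diagonal scale. In (1) the slab and the diagonal share a scale, and positive definiteness is a rare event once $\eta$ is of order $1/q$. We study $\Omega^{-1}$ conditionally on this rare event.

### 2.2 Random operators & branching random walks

A related law appears in probability theory. Sabot et al. (2017) fix non-positive off-diagonal entries and give the diagonal a density proportional to $|\Omega|^{-1/2}e^{-\operatorname{tr}\Omega/2}\mathbf 1(\Omega\succ0)$. This describes the vertex-reinforced jump process and the $\mathbb H^{2|2}$ sigma model, for which Disertori and Spencer (2010) proved localization at weak coupling. Basdevant and Singh (2012) found the recurrence threshold of that process on Galton–Watson trees. It has the form of the criterion of Lyons and Pemantle (1992); see also Poudevigne and Wildemann (2023).

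Our constant comes from the same kind of branching random walk calculation. The factorization on a tree behind it is the Matsumoto–Yor property of Massam and Wesołowski (2004). The idea that rare large entries of an inverse can force delocalization appears in Aizenman and Warzel (2013).

These results do not apply to (1). Its graph is random, has cycles and is itself altered by the truncation. Its entries have both signs, and the continuous spike couples every pair of outcomes. Our work lies in showing that a calculation on a tree nevertheless gives the exact answer.

## 3 The cgSSL prior, one outcome at a time

### 3.1 Normalization and latent variables

Rescaling $\Omega$ does not change $b_k$, so we take $\xi_1=1/2$ and put $\varepsilon=\xi_1/\xi_0\in[0,1]$. The value $\varepsilon=0$ denotes a point-mass spike. Before truncation, the diagonal entries are $\chi^2_2$ and the slab density is $g(w)=e^{-|w|/2}/4$.

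We generate each untruncated off-diagonal entry in three steps. Draw $\delta_{kl}\sim\text{Bernoulli}(\eta)$. Draw $v_{kl}$ from the exponential law with mean $8$ if $\delta_{kl}=1$ and mean $8\varepsilon^2$ otherwise. Then draw $\omega_{kl}\sim\mathcal N(0,v_{kl})$. We call $(\delta,v)$ the latent variables and write $f$ for the resulting law of $\omega_{kl}$.

Let $Z_q$ be the probability that $\Omega\succ0$. Let $\Pi=\Pi_q$ be the joint law conditioned on this event, with expectation $\mathbb E$. The *slab graph* $\mathcal G$ has the edges with $\delta_{kl}=1$, and $\mathcal B_t(k)$ is its ball of radius $t$ about $k$.

### 3.2 Removing one outcome

Put $C=\Omega_{-1,-1}$, $w=\Omega_{-1,1}$ and $\gamma=\omega_{11}-w^\top C^{-1}w$. Block inversion gives
$$\sigma_{11}=1/\gamma,\qquad b=(b_2,\dots,b_q)^\top=-C^{-1}w,\qquad\Sigma_{-1,-1}=C^{-1}+bb^\top/\gamma.\tag2$$
Let $V=\operatorname{diag}(v_{12},\dots,v_{1q})$, and let $V^{(a)}$ be $V$ with $v_{1a}$ replaced by zero. Define
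$$\tau_a=[(C+V^{(a)})^{-1}]_{aa}.$$
Let $\mathcal F_a$ be generated by $C$ and all latent variables except $(\delta_{1a},v_{1a})$.

**Lemma 1 (One outcome).** *Under $\Pi$, the following hold.*

*(a) The variable $\gamma$ is $\chi^2_2$ and is independent of $(C,w,\delta,v)$.*

*(b) Given $(C,\delta,v)$, the vectors $w$ and $b$ are centered Gaussian, with covariances $V-V(C+V)^{-1}V$ and $C^{-1}-(C+V)^{-1}$.*

*(c) Given $\mathcal F_a$, the triple $(\delta_{1a},v_{1a},\omega_{1a})$ has its untruncated law reweighted by $e^{-\tau_a\omega_{1a}^2/2}$.*

*(d) $\mathbb Eb_2^2\le1$.*

By (a), every $\sigma_{kk}$ has the law of $1/\chi_2^2$. Locality is therefore equivalent to $\sigma_{12}\to0$ in probability, and also to $\rho_{12}\to0$, where $\rho_{kl}=\sigma_{kl}/\sqrt{\sigma_{kk}\sigma_{ll}}$. By (c), truncation multiplies the marginal law of $\omega_{12}$ by a decreasing function of $|\omega_{12}|$. This confirms, for every $q$, the extra shrinkage that Shen et al. (2022) saw in simulations.

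### 3.3 The prior on a tree

Define
$$z=\int_0^\infty\frac{dy}{(1+y+y^2)^2}=\frac{4\pi}{9\sqrt3}-\frac13,\qquad\kappa=\int_0^\infty\frac{y\,dy}{(1+y+y^2)^2}=\frac{1-z}2,\qquad c_*=\frac1\kappa.$$
Numerically, $z\approx0.4728$ and $c_*=27/(18-2\sqrt3\pi)\approx3.7936$.

**Lemma 2 (Trees).** *Let $T$ be a tree on $j$ vertices with root 1. Let $K^\circ$ be symmetric with independent entries that are $\chi_2^2$ on the diagonal, have density $g$ on the edges of $T$, and vanish elsewhere. Then $K^\circ\succ0$ with probability $z^{j-1}$. Conditionally on this event,*
$$[(K^\circ)^{-1}]_{1i}=\frac1{u_1}\prod_{e\in\mathrm{path}(1,i)}\iota_eA_e,\tag3$$
*where $u_1\sim\chi^2_2$, the $\iota_e$ are uniform signs, the $A_e$ have density $z^{-1}(1+y+y^2)^{-2}$ on $(0,\infty)$, and all these variables are independent.*

If $q\eta\to c$, this suggests that an outcome has $cz$ neighbors on average, and that each edge multiplies the size of an effect by a factor with mean $\kappa/z$. The product $c\kappa$ equals one at $c=c_*$.

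## 4 Asymptotic theory of the cgSSL prior

Does this calculation survive in the full prior? We show that it does, provided the spike is narrow enough. We describe the proof before stating the results.

### 4.1 Proof strategy

We first bound the total shrinkage that truncation can cause. The bound shows that locality forces $q\eta$ to be bounded and $q\varepsilon^2$ to vanish. It also shows that under these two conditions the spike has a negligible effect on any one outcome.

For sufficiency, we regress an outcome on the boundary of its neighborhood of radius $t$. A weighted mean of the $\ell_1$ norm of the coefficients is asymptotically non-increasing in $t$ when $c\kappa\le1$. Its decrement is controlled from below by the variance that the boundary explains. Summing the decrements proves decay, even at $c=c_*$.

For necessity, we assume locality and deduce that neighborhoods follow the law in Lemma 2. We then give every outcome an independent direct effect. If $c\kappa>1$, some paths amplify these effects so strongly that outcome 1 has a larger marginal effect than each of $m$ other outcomes, with a probability that does not vanish as $m$ grows. Exchangeability rules this out.

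### 4.2 The threshold

Let $q\to\infty$ along any sequence, with $\eta,\varepsilon\in[0,1]$ depending arbitrarily on $q$. Consider two conditions.

- **C1** Narrow spike: $q\varepsilon^2\to0$.
- **C2** Sparse slab: $\limsup q\eta\le c_*$.

**Theorem 1 (Sharp threshold).** *The sequence of priors (1) is local if and only if C1 and C2 hold.*

Sufficiency follows from a stronger statement. Given $\Omega$, let $Y\sim\mathcal N(0,\Sigma)$. Let $R_t$ be the multiple correlation between $Y_1$ and all the outcomes outside $\mathcal B_{t-1}(1)$.

**Theorem 2 (Decay of dependence).** *Under C1 and C2, for every $\alpha>0$,*
$$\lim_{t\to\infty}\limsup_{q\to\infty}\Pi(R_t>\alpha)=0.$$

The two theorems show that the number of outcomes correlated with a given one jumps from bounded to linear.

**Corollary 1 (Local and community-wide effects).**

*(a) Under C1 and C2, the count $\#\{k:|\rho_{1k}|>\alpha\}$ is bounded in probability for every $\alpha>0$. The largest eigenvalue of the correlation matrix $(\rho_{kl})$ is $o_P(q)$.*

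*(b) Suppose that $\liminf q\eta>c_*$ or $\liminf q\varepsilon^2>0$. Then there is $\alpha>0$ such that, for all large $q$, each of the following events has probability at least $\alpha$:*
$$\#\{k:|b_k|>\alpha\}\ge\alpha q,\qquad\#\{k:|\rho_{1k}|>\alpha\}\ge\alpha q,\qquad\lambda_{\max}\big((\rho_{kl})\big)\ge\alpha q.$$

Thus a prior with bounded average degree can give non-vanishing probability to a principal component that explains a fixed share of the standardized variance. Below the threshold, we can also identify the graph.

**Corollary 2 (The graph after truncation).** *Assume C1 and $q\eta\to c\in(0,c_*]$. Then $\Pi(\delta_{12}=1)/\eta\to z$. For each $t$, the rooted ball $\mathcal B_t(1)$ converges in distribution to the first $t$ generations of a Poisson$(cz)$ Galton–Watson tree.*

The limiting tree can be infinite once $c>1/z\approx2.115$. For $c$ between this value and $c_*$, an outcome may be connected to an unbounded number of others while its effects remain local. The actual mean degree at the threshold is $c_*z=c_*-2\approx1.794$.

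### 4.3 Implications for hyperparameters

The tuning in Assumption A4 of Shen et al. (2022) satisfies C1 and C2. Their default implementation ends at $\xi_1/\xi_0=0.01$. Any fixed ratio violates C1, whatever the value of $\eta$, although $q\varepsilon^2$ is small at the dimensions they consider. To keep the prior local as $q$ grows, one needs $\xi_0/\xi_1\gg\sqrt q$.

They also recommend $\eta\sim\text{Beta}(1,q)$. Under this law $q\eta$ is asymptotically standard exponential, so it exceeds $c_*$ with limiting probability $e^{-c_*}\approx0.023$.

## 5 Discussion

We have determined when the cgSSL prior confines a direct effect to a vanishing fraction of the outcomes. The Laplace form of the slab affects only the numerical constants in our proofs. If $g$ is any fixed normal scale mixture density with finite variance, and the spike is its rescaling by $\varepsilon$, the same arguments give Theorem 1 with $1/c_*=\int|w|K_0(|w|)g(w)\,dw$. Here $K_0$ is the modified Bessel function of the second kind, and the diagonal is normalized to be $\chi_2^2$. This covers the prior of Wang (2015).

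Our results concern the prior, and they provide no finite-$q$ error rates. Above the threshold, we prove that community-wide effects have non-vanishing probability. We do not determine whether that probability tends to one as $\alpha\downarrow0$, or how the size of the effects behaves as $c\downarrow c_*$.

---

# Supplementary Materials

Section S1 proves Lemmas 1 and 2. Section S2 bounds the shrinkage caused by truncation. Section S3 proves Theorem 2 and the sufficiency half of Theorem 1, and Section S4 proves necessity. Section S5 proves the corollaries.

Throughout, we write $\Omega=\Omega^\circ+S$, where $S$ contains the spike entries and $\Omega^\circ$ contains the diagonal and the slab entries.

## S1 Exact properties of the prior

**Proof of Lemma 1.** The change of variables $\omega_{11}\mapsto\gamma$ has unit Jacobian, and
$$e^{-\omega_{11}/2}\mathbf 1(\Omega\succ0)=e^{-\gamma/2}\mathbf 1(\gamma>0)\,e^{-w^\top C^{-1}w/2}\,\mathbf 1(C\succ0).$$
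This proves (a). It also shows that, given $(C,\delta,v)$, the law of $w$ is $\mathcal N(0,V)$ reweighted by $e^{-w^\top C^{-1}w/2}$. This gives (b).

For (c), write that weight as the mean of $e^{\mathrm iw^\top y}$ over $y\sim\mathcal N(0,C^{-1})$. Integrating out all coordinates of $w$ except $w_a$ leaves the mean of $e^{\mathrm iw_ay_a-y^\top V^{(a)}y/2}$. This is an $\mathcal F_a$-measurable multiple of $e^{-\tau_aw_a^2/2}$.

For (d), condition on all entries except $\omega_{11}$ and $\omega_{22}$. Let $K$ be the Schur complement of $\Omega$ onto $\{1,2\}$. Then $k=K_{12}$ is fixed, $b_2=-k/K_{22}$, and $K_{22}$ has density proportional to $e^{-(u+k^2/u)/2}$. If $k\ne0$, the substitution $u\mapsto k^2/u$ shows that $k^2/K_{22}^2$ has mean one. If $k=0$, then $b_2=0$. $\square$

We record three consequences. First, part (c) reweights the law of $(\delta_{12},v_{12})$ by the decreasing function $(1+\tau_2v_{12})^{-1/2}$. Since $\varepsilon\le1$,
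$$\Pi(\delta_{12}=1\mid\mathcal F_2)\le\eta,\qquad\mathbb E[\omega_{12}^2\mid\mathcal F_2,\delta_{12}]\le\mathbb E[v_{12}\mid\mathcal F_2,\delta_{12}]\le8\delta_{12}+8\varepsilon^2(1-\delta_{12}).\tag{S1}$$
In particular, $\mathcal G$ is stochastically dominated by the Erdős–Rényi graph $G(q,\eta)$. When $q\eta$ is bounded, each $\mathcal B_t(1)$ therefore has bounded expected size and induces a tree with probability tending to one.

Second, part (b) gives
$$0\le(C^{-1})_{aa}-\tau_a\le\mathbb E[b_a^2\mid C,\delta,v].\tag{S2}$$

Third, define the shrinkage factor $s_a=v_{1a}[(C+V)^{-1}]_{aa}=v_{1a}\tau_a/(1+v_{1a}\tau_a)$. Part (b) gives
$$\mathbb E[\omega_{1a}^2\mid C,\delta,v]=v_{1a}(1-s_a),\qquad\mathbb E[w^\top C^{-1}w\mid C,\delta,v]=\sum_as_a.\tag{S3}$$

**Proof of Lemma 2.** Let $w_l$ be the entry on the edge from $l$ to its parent. Eliminate vertices from the leaves inward, with pivots
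$$u_i=K^\circ_{ii}-\sum_{l\text{ child of }i}w_l^2/u_l.$$
The map from diagonal entries to pivots has unit Jacobian, and $K^\circ\succ0$ exactly when all pivots are positive. On this event the joint density is
$$\tfrac12e^{-u_1/2}\prod_{l\ne1}\tfrac12e^{-(u_l+w_l^2/u_l)/2}g(w_l).$$
Back substitution gives (3), with edge factors $-w_l/u_l$. In one factor of the product, put $y=|w|/u$ and integrate out $w$. The result is
$$\int_0^\infty\frac{w}{4y^2}e^{-w(1+y+1/y)/2}\,dw=\frac1{(1+y+y^2)^2}.$$
Each edge thus contributes total mass $z$, and the stated conditional law follows. $\square$

## S2 The shrinkage caused by truncation

We use three classical results.

- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- Reweighting a Gaussian law by a log-concave function does not increase the variance of any linear functional (Brascamp and Lieb, 1976).
- For a real matrix $\Delta$ and a correlation matrix $R$, Grothendieck's inequality gives $|\sum\Delta_{kl}R_{kl}|\le2\|\Delta\|_{\infty\to1}$, where $\|\Delta\|_{\infty\to1}=\max_{x,y\in\{\pm1\}^q}x^\top\Delta y$. Its use for sparse random matrices follows Guédon and Vershynin (2016).

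Let $\varphi(x)$ be the mean of $xv(1+xv)^{-3/2}$ when $v$ is exponential with mean 8. This function is bounded, continuous and positive on $(0,\infty)$, and $\varphi(x)/x$ increases to 8 as $x\downarrow0$.

**Lemma S1 (Total shrinkage).** *For all $q\ge2$ and all $\eta,\varepsilon$,*
$$\eta\,\mathbb E\varphi(\tau_2)\le\mathbb E[\delta_{12}s_2]\le32\sqrt{\eta/q},\qquad(1-\eta)\,\mathbb E\varphi(\varepsilon^2\tau_2)\le\mathbb E[(1-\delta_{12})s_2]\le32\,\varepsilon/\sqrt q.$$

*Proof.* The lower bounds follow from Lemma 1(c), since the normalizing constant of the reweighting is at most one.

For a symmetric $W$ with zero diagonal, let $\Phi(W)$ be the probability that $D+W\succ0$, where $D$ is diagonal with independent $\chi_2^2$ entries. For another such matrix $\Delta$, put
$$N(\Delta)=\min\{\operatorname{tr}D_0:D_0\text{ diagonal},\ D_0+\Delta\succeq0\}.$$
Any feasible $D_0$ is non-negative. The memoryless property of the exponential law therefore gives
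$$\Phi(W+\Delta)\ge e^{-N(\Delta)/2}\,\Phi(W).\tag{S4}$$
By semidefinite duality, $N(\Delta)$ is the maximum of $-\sum\Delta_{kl}R_{kl}$ over correlation matrices. Hence $N(\Delta)\le2\|\Delta\|_{\infty\to1}$.

Fix $(\delta,v)$. Let $P$ be the set of slab pairs or the set of spike pairs. In the second case we may assume $\varepsilon>0$. Let $W$ be the off-diagonal part of $\Omega$, and let $W_P$ be its restriction to $P$. Let $Z(\lambda)$ be the untruncated probability of positive definiteness when the variances in $P$ are multiplied by $\lambda^2$. For $\lambda>1$, (S4) gives
$$Z(\lambda)/Z(1)\ge1-(\lambda-1)\,\mathbb E[\|W_P\|_{\infty\to1}\mid\delta,v].$$
Differentiating the Gaussian density at $\lambda=1$, we obtain
$$\sum_{\{k,l\}\in P}\mathbb E[1-\omega_{kl}^2/v_{kl}\mid\delta,v]=-\frac{Z'(1)}{Z(1)}\le\mathbb E[\|W_P\|_{\infty\to1}\mid\delta,v].\tag{S5}$$

The conditional law of $W$ is Gaussian reweighted by $\Phi$, which is log-concave by Prékopa's theorem. It has mean zero, because it is invariant under conjugation by diagonal sign matrices. Apply the Brascamp–Lieb bound to its exponential tilts. This shows that each $x^\top W_Py$ is sub-Gaussian with variance proxy $4\sum_Pv_{kl}$. Maximizing over the $4^q$ pairs $(x,y)$ bounds the right side of (S5) by $4(q\sum_Pv_{kl})^{1/2}$.

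Now take expectations. By (S1), the right side is at most $8q^{3/2}\sqrt\eta$ for the slab pairs and $8q^{3/2}\varepsilon$ for the spike pairs. By (S3) and exchangeability, the left side is $\binom q2\mathbb E[\delta_{12}s_2]$ or $\binom q2\mathbb E[(1-\delta_{12})s_2]$, respectively. Finally, $\binom q2\ge q^2/4$. $\square$

**Lemma S2 (A narrow spike is negligible).** *Assume C1 and that $q\eta$ is bounded. Then, for fixed $t$,*
$$\varepsilon^2\operatorname{tr}\Sigma=o_P(1)\qquad\text{and}\qquad\max_{i\in\mathcal B_t(1)}(S\Sigma S)_{ii}=o_P(1).$$

*Proof.* Since $\tau_a\le\sigma_{aa}$, a union bound gives $\Pi(\max_a\varepsilon^2\tau_a>1)\le q\varepsilon^2/2$. Off this event,
$$\varepsilon^2\sum_a\tau_a\le\varphi(1)^{-1}\sum_a\varphi(\varepsilon^2\tau_a),$$
and the right side has mean $O(\varepsilon\sqrt q)$ by Lemma S1. By (2),
$$\operatorname{tr}\Sigma=\sum_a\tau_a+\sum_a\{(C^{-1})_{aa}-\tau_a\}+(1+\|b\|^2)/\gamma.$$
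The last two terms are $O_P(q)$ by (S2) and Lemma 1(d). This proves the first claim.

Let $e$ be the spike part of $w$. Lemma 1(b) and (S1) give $\mathbb E[e^\top C^{-1}e\mid C]\le8\varepsilon^2\operatorname{tr}C^{-1}$, so $e^\top C^{-1}e=o_P(1)$. Also, $w^\top C^{-1}w$ has bounded mean by (S3) and Lemma S1. By (2) and the Cauchy–Schwarz inequality,
$$(S\Sigma S)_{11}\le e^\top C^{-1}e\,(1+w^\top C^{-1}w/\gamma)=o_P(1).$$

To extend this to the ball, fix $\alpha>0$ and call $i$ bad if $(S\Sigma S)_{ii}>\alpha$. The probability that $\mathcal B_t(1)$ contains a bad vertex while $|\mathcal B_{2t}(1)|\le M$ is at most
$$\sum_i\Pi\big(1\in\mathcal B_t(i),\ |\mathcal B_t(i)|\le M,\ i\text{ bad}\big)\le M\,\Pi(1\text{ bad}).$$
The inequality follows by exchanging the labels $1$ and $i$. Let $q\to\infty$ and then $M\to\infty$. $\square$

## S3 Proof of Theorem 2 and of sufficiency

Assume C1 and C2. For $r\ge0$, define
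$$\Lambda(r)=\int|w|e^{-rw^2/2}g(w)\,dw,\qquad\mu(r)=r\Lambda(r).$$
The function $\Lambda$ is decreasing, with $\Lambda(0)=2$ and $\sqrt r\,\Lambda(r)\le e^{-1/2}$. The function $\mu$ is strictly increasing, since $\mu(r)=\int|x|e^{-x^2/2}g(x/\sqrt r)\,dx$ for $r>0$. Both are bounded and uniformly continuous. The calculation in Lemma 2 gives
$$\mathbb E\mu(\sigma_{11})=\int_{\mathbb R}\int_0^\infty\frac{|w|}u\cdot\tfrac12e^{-(u+w^2/u)/2}g(w)\,du\,dw=\kappa.\tag{S6}$$

### S3.1 Regression on the boundary of a ball

Fix integers $t,M\ge1$. All $o(1)$ and $o_P(1)$ terms below refer to $q\to\infty$ with these fixed. Put $U=\mathcal B_{t-1}(1)$ and $\partial=\mathcal B_t(1)\setminus U$. Let $\mathcal A_t$ be the event that

- $\mathcal B_t(1)$ induces a tree with at most $M$ vertices,
- its slab entries have modulus at most $M$, and
- $\Omega^\circ_{UU}\succeq I/M$.

By (S1), the slab entries in the ball are $O_P(1)$ and the spike entries in it are $o_P(1)$. Moreover, $\|(\Omega_{UU})^{-1}\|\le\sum_{i\in U}\sigma_{ii}=O_P(1)$, because each $\sigma_{ii}$ is independent of $\mathcal G$. Hence
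$$\lim_{M\to\infty}\limsup_q\Pi(\mathcal A_t^c)=0.\tag{S7}$$

On $\mathcal A_t$, define
$$r_t=[(\Omega^\circ_{UU})^{-1}]_{11},\qquad H_l=-[(\Omega^\circ_{UU})^{-1}\Omega^\circ_{U\partial}]_{1l}\quad(l\in\partial),\qquad h_t=\sum_{l\in\partial}|H_l|.$$
Off $\mathcal A_t$, set $h_t=0$ and $r_t=1$. Also set $h_0=1$ and $r_0=0$. We always have $h_t\le M^3$.

Let $d_t=R_t\sqrt{\sigma_{11}}$. This is the standard deviation of the conditional mean of $Y_1$ given $Y_{U^c}$, and it is non-increasing in $t$. The conditional variance is $[(\Omega_{UU})^{-1}]_{11}$, so on $\mathcal A_t$,
$$r_t=\sigma_{11}-d_t^2+o_P(1).\tag{S8}$$

On $\mathcal A_t$ we also have the identity
$$Y_1=\sum_{l\in\partial}H_lY_l+\sum_{i\in U}[(\Omega^\circ_{UU})^{-1}]_{1i}\,\{(\Omega Y)_i-(SY)_i\}.$$
Given $\Omega$ and $\mathcal G$, the vector $(\Omega Y)_U$ is independent of $Y_{U^c}$. Lemma S2 therefore gives
$$d_t\le\sum_{l\in\partial}|H_l|\sqrt{\sigma_{ll}}+o_P(1).$$
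For $l\in\partial$, none of $\mathcal A_t$, $H_l$ and $h_t$ involves $\omega_{ll}$. By Lemma 1(a), $\sigma_{ll}$ is independent of these quantities, and $\mathbb E\sqrt{\sigma_{ll}}=\sqrt{\pi/2}$. Markov's inequality now gives, for all $\alpha,\theta>0$,
$$\Pi(\mathcal A_t,\ h_t\le\theta,\ d_t>\alpha)\le3\theta/\alpha+o(1).\tag{S9}$$

### S3.2 A recursion in the radius

Define
$$a_t=\mathbb E[h_t\Lambda(r_t)],\qquad L_t=\mathbb E\Big[\frac{h_t}{r_t}\{\mu(\sigma_{11})-\mu(r_t)\}_+\Big].$$

**Lemma S3.** *For $t\ge1$, we have $a_t+L_t\le a_{t-1}+o(1)$.*

*Proof.* Delete outcome 1. Let $\tilde h_a$ and $\tilde r_a$ be the radius-$(t-1)$ quantities computed about $a$ in the remaining matrix and graph. Let $J_a$ be the indicator that outcome 1 has no slab edge to that ball, except possibly to $a$. All three are $\mathcal F_a$-measurable.

On $\mathcal A_t$, the balls about the neighbors of 1 are the branches of a tree, and each satisfies the conditions defining $\mathcal A_{t-1}$. Block inversion shows that each boundary coefficient $H_l$ in the branch of $a$ is $-r_t\omega_{1a}$ times the corresponding coefficient for $a$. Hence
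$$h_t/r_t\le\sum_{a\ge2}\delta_{1a}|\omega_{1a}|\tilde h_aJ_a,$$
with equality on $\mathcal A_t$. In particular, $h_t/r_t\le M^5$. The right side is independent of $\sigma_{11}$, so (S6) yields
$$\mathbb E[(h_t/r_t)\mu(\sigma_{11})]\le\kappa(q-1)\,\mathbb E[\delta_{12}|\omega_{12}|\tilde h_2J_2].\tag{S10}$$

By Jensen's inequality, the normalizing constant in Lemma 1(c) is at least $(1-\eta)(1+8\varepsilon^2\tau_2)^{-1/2}$. Thus
$$\mathbb E[\delta_{12}|\omega_{12}|\mid\mathcal F_2]\le\frac\eta{1-\eta}\Lambda(\tau_2)\sqrt{1+8\varepsilon^2\tau_2}\le\frac\eta{1-\eta}\{\Lambda(\tau_2)+2\varepsilon\}.$$

We claim that $\tau_2\ge\tilde r_2-o_P(1)$ on the event $\tilde h_2J_2>0$. For $t=1$ this is trivial. For $t\ge2$, let $\tilde U$ be the interior of the ball about 2. Then
$$\tau_2\ge\big[\{(C+V^{(2)})_{\tilde U\tilde U}\}^{-1}\big]_{22}.$$
The matrix in braces differs from $\Omega^\circ_{\tilde U\tilde U}\succeq I/M$ by a bounded number of spike entries and spike variances. These are $o_P(1)$ by (S1), which proves the claim.

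With probability tending to one, $1\notin\mathcal B_{t-1}(2)$. In that case deleting outcome 1 does not change the quantities about 2. Since $\Lambda$ is decreasing and $\limsup\kappa q\eta\le1$, the right side of (S10) is at most $a_{t-1}+o(1)$. By (S8), $\{\mu(r_t)-\mu(\sigma_{11})\}_+=o_P(1)$ on $\mathcal A_t$. The left side of (S10) is therefore $a_t+L_t+o(1)$. $\square$

### S3.3 Conclusion

Fix $n\ge1$. Since $a_0=2$, Lemma S3 gives $\sum_{t=1}^nL_t\le2+o(1)$. For each $q$, choose $t\le n$ with $L_t\le2/n+o(1)$.

Fix $\alpha,\theta>0$ and $A>\alpha^2$, and put
$$\nu=\min\{\mu(x)-\mu(y):0\le y\le x-\alpha^2/2,\ x\le A\}>0.$$
Suppose that $\mathcal A_t$ holds with $d_t>\alpha$, $h_t>\theta$ and $\sigma_{11}\le A$. By (S8), outside an event of probability $o(1)$, the integrand of $L_t$ is then at least $\theta\nu/A$. Combining this with (S9) and $d_n\le d_t$ gives
$$\Pi(d_n>\alpha)\le\max_{t\le n}\Pi(\mathcal A_t^c)+\frac1{2A}+\frac{3\theta}\alpha+\frac{2A}{\theta\nu n}+o(1).$$
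Let $q\to\infty$, and then $M\to\infty$ using (S7). Next let $n\to\infty$, and finally $\theta\to0$ and $A\to\infty$. Since $R_n=d_n\sqrt\gamma$, this proves Theorem 2.

We have $|\rho_{12}|\le R_n$ unless $2\in\mathcal B_{n-1}(1)$, an event of probability $o(1)$. So C1 and C2 imply locality. $\square$

## S4 Proof of necessity

Throughout this section, the sequence of priors is assumed to be local.

### S4.1 The spike is narrow and $q\eta$ is bounded

The variable $b_2$ is conditionally centered Gaussian and tends to zero in probability. Its conditional variance must therefore tend to zero in probability. By (S2) and (2),
$$\tau_2=\sigma_{22}+o_P(1),\quad\text{so that}\quad\tau_2\Rightarrow1/\chi_2^2.\tag{S11}$$
Thus $\mathbb E\varphi(\tau_2)$ has a positive limit, and Lemma S1 shows that $q\eta$ is bounded.

Suppose that $q\varepsilon^2$ is bounded below along a subsequence. Pass to a further subsequence on which $\varepsilon$ converges. If the limit is positive, then $\mathbb E\varphi(\varepsilon^2\tau_2)$ has a positive limit, contradicting Lemma S1. If the limit is zero, Lemma S1 keeps $\mathbb E\varphi(\varepsilon^2\tau_2)/\varepsilon^2$ bounded. But this quantity diverges by Fatou's lemma, because $1/\chi_2^2$ has infinite mean. Hence C1 holds.

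It remains to show that every subsequential limit $c>0$ of $q\eta$ satisfies $c\le c_*$. From now on, assume that $q\eta\to c\in(0,\infty)$.

### S4.2 Locality determines the law of a neighborhood

For fixed $j$, let $\Pi_{q-j}$ and $Z_{q-j}$ refer to dimension $q-j$ with the same $\eta$ and $\varepsilon$. Let $f^\otimes$ denote the law of a vector with independent entries from $f$. For a positive definite $C$, put
$$\mathcal Z(C)=\int e^{-w^\top C^{-1}w/2}f^\otimes(dw).$$

**Lemma S4 (Adding outcomes).** *Fix $j$. Let $C\sim\Pi_{q-j}$ and $w_1,w_2\sim f^\otimes$ be independent. Then $w_1^\top C^{-1}w_2$ and each fixed coordinate of $C^{-1}w_1$ are $o_P(1)$. The spike part $e$ of $w_1$ satisfies $e^\top C^{-1}e=o_P(1)$. Moreover, $\mathcal Z(C)\to e^{-c(1-z)}$ in probability, and $Z_q/Z_{q-j}\to e^{-c(1-z)j}$.*

*Proof.* We first show that $\Pi_{q-1}$ is local. Under $\Pi_q$, the matrix $C=\Omega_{-1,-1}$ has density $\mathcal Z(C)Z_{q-1}/Z_q$ with respect to $\Pi_{q-1}$. This density is at least
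$$\mathcal Z(C)\ge(1-\eta)^q\exp(-4\varepsilon^2\operatorname{tr}C^{-1}).$$
By Lemma S2, the right side tends to $e^{-c}$ in $\Pi_{q-1}$-probability. A fixed off-diagonal entry of $C^{-1}$ is $o_P(1)$ under $\Pi_q$ by (2), and hence also under $\Pi_{q-1}$. By induction, each $\Pi_{q-j}$ is local.

Under any local sequence, $\sigma_{11}$ is independent of $\Omega_{-1,-1}$, and $\sigma_{aa}=[(\Omega_{-1,-1})^{-1}]_{aa}+o_P(1)$ for $a\ne1$. By exchangeability, each fixed principal block of the covariance matrix converges in law to a diagonal matrix with independent $1/\chi_2^2$ entries.

Now take $C,w_1,w_2$ as in the statement. We have $e^\top C^{-1}e=o_P(1)$, because its mean given $C$ is at most $8\varepsilon^2\operatorname{tr}C^{-1}$. By the Cauchy–Schwarz inequality, we may ignore the spike parts. The slab supports have asymptotically independent Poisson$(c)$ sizes. With probability tending to one, they are disjoint and avoid any fixed coordinate. The limit of the blocks of $C^{-1}$ then gives the first assertions.

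It also shows that $w_1^\top C^{-1}w_1$ and $w_2^\top C^{-1}w_2$ converge to independent copies of $\sum_{i\le N}\zeta_i^2/\gamma_i$. Here $N\sim\text{Poisson}(c)$, $\zeta_i\sim g$ and $\gamma_i\sim\chi_2^2$ are independent. The mean of $e^{-\zeta_1^2/(2\gamma_1)}$ is $z$. So the first two moments of $\mathcal Z(C)$ tend to $e^{-c(1-z)}$ and its square. Finally, the first moment equals $Z_{q-j+1}/Z_{q-j}$, and the last assertion follows by taking a product. $\square$

Fix $t$ and a tree $T$ on $U=\{1,\dots,j\}$, with root 1 and height at most $t$. Let $D$ be its set of vertices at depth $t$. Let $\mathcal E_T$ be the event that $\mathcal B_t(1)$ induces exactly $T$. From here on, write
$$C=\Omega_{U^cU^c},\qquad W=\Omega_{U^cU}=(w_1,\dots,w_j),\qquad K=\Omega_{UU}-W^\top C^{-1}W.$$
Let $K^\circ$ have the diagonal of $K$, the entries of $\Omega$ on the edges of $T$, and zeros elsewhere.

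**Lemma S5 (Neighborhoods).** *The ball $\mathcal B_t(1)$ converges in law to the first $t$ generations of a Poisson$(cz)$ Galton–Watson tree. Conditionally on $\mathcal E_T$, we have $K=K^\circ+o_P(1)$, and each fixed row of $C^{-1}W$ is $o_P(1)$. The conditional law of $(C,W,K^\circ)$ is within $o(1)$ in total variation of the following law $\mathbb Q$:*

- *$C\sim\Pi_{q-j}$.*
- *Given $C$, the columns $w_i$ are independent. For $i\in D$ they have law $e^{-w^\top C^{-1}w/2}f^\otimes(dw)/\mathcal Z(C)$. For $i\notin D$ they have independent spike entries.*
- *$K^\circ$ is independent of $(C,W)$ and has the conditional law in Lemma 2.*

*Proof.* Define a reference law $\mathbb P'$ under which the following are independent: $C\sim\Pi_{q-j}$, the untruncated off-diagonal entries touching $U$, and $K_{ii}\sim\chi^2_2$ for $i\in U$. Changing variables from $\omega_{ii}$ to $K_{ii}$ gives
$$\frac{d\Pi_q}{d\mathbb P'}=\frac{Z_{q-j}}{Z_q}\,\mathbf 1(K\succ0)\prod_{i\in U}e^{-w_i^\top C^{-1}w_i/2}.\tag{S12}$$
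This density is bounded by Lemma S4.

Conditioning $\mathbb P'$ on $\mathcal E_T$ fixes the indicators within $U$. It also requires $w_i$ to have no slab entry for $i\notin D$, an event whose probability stays bounded below. Thus $\mathbb P'(\mathcal E_T)\sim\eta^{j-1}e^{-c(j-|D|)}$, and the $o_P(1)$ statements of Lemma S4 hold under $\mathbb P'(\cdot\mid\mathcal E_T)$.

Under this law, $K-K^\circ=o_P(1)$ and the factors with $i\notin D$ in (S12) tend to one. The law of $K^\circ$ does not depend on $q$ and gives no mass to singular matrices. So $\mathbf 1(K\succ0)-\mathbf 1(K^\circ\succ0)=o_P(1)$. Lemmas 2 and S4 now give
$$\Pi_q(\mathcal E_T)\sim\eta^{j-1}e^{-c(j-|D|)}\cdot e^{c(1-z)j}\cdot z^{j-1}e^{-c(1-z)|D|}=(z\eta)^{j-1}e^{-cz(j-|D|)}.$$
This is the asymptotic probability of the same event in $G(q,z\eta)$, whose local limit is the Poisson$(cz)$ tree.

Relative to $\mathbb P'(\cdot\mid\mathcal E_T)$, the density of $\Pi_q(\cdot\mid\mathcal E_T)$ is bounded. It differs by $o_P(1)$ from
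$$z^{1-j}\,\mathbf 1(K^\circ\succ0)\prod_{i\in D}\frac{e^{-w_i^\top C^{-1}w_i/2}}{\mathcal Z(C)},$$
which is the density of $\mathbb Q$. Bounded convergence gives the total variation claim. The bounded density also transfers the $o_P(1)$ statements. $\square$

### S4.3 Amplifying paths

Mark the edges of a Poisson$(cz)$ tree as in Lemma 2, and let $\Gamma_i$ denote the right side of (3). Call a vertex *strong* if $|\Gamma_i|\ge2$.

**Lemma S6.** *If $c>c_*$, there is $p_0>0$ with the following property. For every $L$, there is $t\ge1$ such that generation $t$ contains at least $L$ strong vertices with probability at least $p_0$.*

*Proof.* We use the standard embedded branching process. If $A$ is an edge mark, the substitution $y=e^x$ gives, for measurable $F\ge0$,
$$z\,\mathbb E[A\,F(\log A)]=\int_{\mathbb R}\frac{F(x)}{(1+2\cosh x)^2}\,dx.$$
Let $X_n$ be a random walk with step density $\kappa^{-1}(1+2\cosh x)^{-2}$. This density is symmetric and has finite variance. The expected number of vertices at depth $n$ whose product of marks is at least 2 equals
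$$(c\kappa)^n\,\mathbb E[e^{-X_n};X_n\ge\log2]\ge(c\kappa)^ne^{-\sqrt n}\,\mathbb P(\log2\le X_n\le\sqrt n).$$
By the central limit theorem, this exceeds one for some $n$.

Keep those vertices and repeat the selection below each of them. The result is a supercritical Galton–Watson process, so its population tends to infinity with some probability $2p_0>0$. Its $k$th generation lies at depth $kn$ and satisfies $|\Gamma_i|\ge2^k/u_1$. Taking $k$ large proves the lemma. $\square$

### S4.4 A contradiction with exchangeability

Suppose that $c>c_*$. Draw direct effects $\psi\sim\mathcal N(0,I_q)$ independently of everything else, and let $\beta=\Sigma\psi$ be the marginal effects. Fix $m$, and let $\mathcal M$ consist of the last $m$ outcomes. By exchangeability, the event
$$\mathcal W=\Big\{|\beta_1|>\max_{a\in\mathcal M}|\beta_a|\Big\}$$
has probability at most $1/(m+1)$. We show that its probability is at least $p_0/4-o(1)$.

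Condition on $\mathcal E_T$. By Lemma S5, we may work under $\mathbb Q$. Put
$$\tilde\beta=C^{-1}\psi_{U^c},\qquad\hat\psi_i=\psi_i-w_i^\top\tilde\beta,\qquad\Gamma_i=[(K^\circ)^{-1}]_{1i},$$
$$x^*=\max_{a\in\mathcal M}|\tilde\beta_a|,\qquad y^*=\max_{i\in U}|\Gamma_i\hat\psi_i|.$$
Almost surely $y^*>0$. The law of $(\Gamma_i)$ is fixed and its coordinates are non-zero, so $\|\hat\psi\|/y^*=O_P(1)$.

Block inversion gives $\beta_U=K^{-1}\hat\psi$ and $\beta_{U^c}=\tilde\beta-C^{-1}W\beta_U$. Hence, by Lemma S5,
$$\beta_1=\sum_{i\in U}\Gamma_i\hat\psi_i+o_P(1)\,y^*,\qquad\beta_a=\tilde\beta_a+o_P(1)\,y^*\quad(a\in\mathcal M).$$

The signs of the $\Gamma_i$ with $i\ne1$ are independent and uniform, given their moduli and $(C,W,\psi)$. Reversing the sign of the largest summand relative to all the others therefore preserves the conditional law of $|\sum_i\Gamma_i\hat\psi_i|$. At least one of the two choices makes this modulus at least $y^*$. Consequently,
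$$\Pi(\mathcal W\mid\mathcal E_T)\ge\tfrac12\,\mathbb Q(y^*\ge2x^*)-o(1).\tag{S13}$$
The event $y^*\ge2x^*$ occurs whenever some strong $i\in D$ has $|\hat\psi_i|\ge x^*$. We now bound the probability of this from below.

Let $n=q-j$ and
$$\mathcal S=\{a\notin U:|\tilde\beta_a|\ge x^*,\ (C^{-1})_{aa}\le100m\}.$$
The coordinates of $\tilde\beta$ are exchangeable. A union bound on the ranks of the $m$ coordinates in $\mathcal M$ shows that, with probability at least $9/10$, at least $n/(10m)$ indices have $|\tilde\beta_a|\ge x^*$. The number of indices with $(C^{-1})_{aa}>100m$ has mean at most $n/(200m)$. It is therefore at most $n/(20m)$ with probability at least $9/10$. Together with Lemma S2, this shows that the event
$$|\mathcal S|\ge n/(20m),\qquad8\varepsilon^2\operatorname{tr}C^{-1}\le1/2\tag{S14}$$
has probability at least $4/5-o(1)$.

Fix $(C,\psi)$ satisfying (S14), and let $i\in D$. Consider the event that

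- $w_i$ has exactly one slab entry, which lies in $\mathcal S$ and has modulus in $[1,2]$,
- its spike part $e$ satisfies $e^\top C^{-1}e\le1$, and
- $|\hat\psi_i|\ge x^*$.

Given the first two requirements, at least one sign of the slab entry meets the third. By Markov's inequality for the second requirement, the event has $f^\otimes$-probability at least
$$\frac n{20m}\,\eta(1-\eta)^{n-1}\cdot\frac12\int_1^2g(w)\,dw.$$
On this event, $w_i^\top C^{-1}w_i\le(20\sqrt m+1)^2$. Since $\mathcal Z(C)\le1$ and $n\eta\to c$, its conditional $\mathbb Q$-probability is, for large $q$, at least some $\pi_m>0$. This constant depends only on $m$ and $c$, and not on $T$ or $t$.

Choose $L$ with $(1-\pi_m)^L\le1/4$, and then choose $t$ from Lemma S6. Under $\mathbb Q$, the columns are conditionally independent, and $K^\circ$ is independent of $(C,W,\psi)$. Since $\frac45\cdot\frac34>\frac12$, we obtain
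$$\mathbb Q(y^*\ge2x^*)\ge\tfrac12\,\mathbb Q(D\text{ has at least }L\text{ strong vertices})-o(1).$$

Insert this in (S13). By exchangeability, the bound holds for every labeling of $T$ that has root 1 and avoids $\mathcal M$. The ball avoids $\mathcal M$ with probability tending to one. Summing over tree shapes, with Lemmas S5 and S6 and Fatou's lemma, gives
$$\frac1{m+1}\ge\liminf_q\Pi(\mathcal W)\ge\frac{p_0}4.$$
This is false for large $m$, because $p_0$ does not depend on $m$. Hence C2 holds, and Theorem 1 is proved. $\square$

## S5 Proofs of the corollaries

**Proof of Corollary 1.** The largest eigenvalue $\lambda$ of the correlation matrix satisfies
$$\lambda^2\le\sum_{k,l}\rho_{kl}^2\le q\lambda.\tag{S15}$$

For (a), if $R_t\le\alpha$, then every $k$ with $|\rho_{1k}|>\alpha$ lies in $\mathcal B_{t-1}(1)$. This ball has bounded expected size, so Theorem 2 gives the first claim. The second follows from $\mathbb E\rho_{12}^2\to0$ and (S15).

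For (b), Theorem 1 shows that no subsequence is local. Thus $\mathbb E\min(1,|b_2|)$ and $\mathbb E\rho_{12}^2$ are bounded below for large $q$. By exchangeability and (S15), for small enough $\alpha$, each of the three quantities in (b), divided by $q$, has mean at least $2\alpha$. A variable in $[0,1]$ with such a mean is at least $\alpha$ with probability at least $\alpha$. $\square$

**Proof of Corollary 2.** The sequence is local by Theorem 1, so Lemma S5 gives the limit of the balls. By Lemma 1(c),
$$\frac{\Pi(\delta_{12}=1\mid\mathcal F_2)}\eta=\frac{\int e^{-\tau_2w^2/2}g(w)\,dw}{\int e^{-\tau_2w^2/2}f(dw)}\le1.$$
By (S11), the denominator tends to one in probability, and the mean of the numerator tends to $z$. Bounded convergence completes the proof. $\square$
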